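# Polynomial Distribution of Neural Network Output via Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Abbas-Turki, Alexandrine and Li: a Leaky ReLU network with uniform input on a polytope has a piecewise polynomial output distribution function. Each linear region is cut at two adjacent levels, and only then triangulated. On every resulting simplex, the rescaled output is a single order statistic of independent uniform variables, so its distribution function is a binomial sum. The breakpoints and the degree bound are those of the original theorem. We also give the exact condition for continuity.

**Keywords:** neural network, output distribution, order statistics, volumes of polytopes

**MSC codes:** 60E05, 60D05, 52A38, 62G30, 68T07

## 1 Introduction

This paper is motivated by the exact computation of the law of a neural network with random input (cf. Kofnov et al. (2025)). Abbas-Turki et al. (2023, Theorem 2.1) treat Leaky ReLU networks whose input is uniform on a $d$-dimensional polytope. They show that the cumulative distribution function is a polynomial of degree at most $d$ between adjacent "levels", the values of the network at the vertices of its linear regions. The substance of the theorem is the same property for the volume of $\mathcal P\cap\{f\le y\}$, where $\mathcal P$ is a polytope and $f$ is affine.

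The literature offers three main routes to this property.

- The first is a recursion over facets, based on the formula of Lasserre (1983) or on Stokes' theorem (cf. de Boor and Höllig (1982), and Kromer and Bothe (2021) in dimension three). Abbas-Turki et al. (2023) take this route and follow the faces of the cut polytope down to its edges.
- The second triangulates the moving cut polytope. One must show that its combinatorial type and its triangulation persist as $y$ varies, and then sum determinants in the moving vertices (cf. Brandenburg et al. (2023, 2026)).
- The third, which is the shortest we know, triangulates $\mathcal P$ and applies the divided difference formula for a cut simplex (cf. Curry and Schoenberg (1966) and Gerber (1981)). The work then lies in that formula. The survey of Marichal (2026) derives it from the Hermite–Genocchi formula, or from a signed decomposition followed by a limit for coinciding vertex values.

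Our proof keeps the triangulation of the third route and removes its formula. We cut $\mathcal P$ at two adjacent levels *before* triangulating, so that $f$ takes only two values at the vertices of each simplex. The fraction of a simplex below $y$ is then the probability of at least $m$ heads in $d$ tosses of a coin whose bias is affine in $y$, where $m$ counts the upper vertices. This is visibly a polynomial of degree at most $d$. No integral or determinant is evaluated, no face is followed as $y$ moves, and no general position or limit argument is needed.

The ingredients are classical, and our contribution is only their combination into a proof of the theorem. The part of a polytope between adjacent levels is a prismatoid, as used for three-dimensional volume computation by Diot and François (2016). Triangulations of such bodies underlie the Cayley trick (cf. Huber et al. (2000)). Sampling a simplex by sorting uniform variables is standard (cf. Devroye (1986, Chapter V)). It is also known that a simplex with two vertex values gives a beta law (cf. Marichal (2026, Section 4.2) and the references therein). The facts we need are proved below from the basic properties of polytopes.

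Section 2 describes the network, states Theorem 2.1 and reduces it to a single polytope. Section 3 contains the main argument. Section 4 checks the resulting formula on an example. Appendix A recalls the textbook triangulation of a polytope, with its proof.

## 2 Output distribution

The activation function is $a(z):=a_+\max\{z,0\}+a_-\min\{z,0\}$, and $\mathbf a$ applies it to each coordinate of a vector. Abbas-Turki et al. (2023) take $a_+,a_->0$, but any real values are allowed here. Given $W_l\in\mathbb R^{d_l\times d_{l-1}}$ and $b_l\in\mathbb R^{d_l}$, with $d_L=1$, the network is

$$
\begin{cases}
G_0(x):=x;\\
G_l(x):=\mathbf a(W_lG_{l-1}(x)+b_l),\quad l=1,\dots,L-1;\\
G_L(x):=W_LG_{L-1}(x)+b_L.
\end{cases}\tag{2.1}
$$

The *pre-activation* of a hidden neuron is the number to which it applies $a$. We write $d:=d_0\ge1$ for the input dimension and $V$ for the Lebesgue measure on $\mathbb R^d$.

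**Assumption 2.1** *The input $Z_0$ is uniform on a $d$-polytope $D_0\subset\mathbb R^d$.*

**Notation 2.1** *A pattern $s$ assigns a sign $s_j\in\{+,-\}$ to each hidden neuron $j$. The frozen network is obtained by replacing the activation of each neuron $j$ by $z\mapsto a_{s_j}z$. Its pre-activations $g_{s,j}$ and its output $f_s$ are affine functions of the input. Set*

$$
\mathscr P_s:=\{x\in D_0\mid s_j\,g_{s,j}(x)\ge0\text{ for all }j\},\tag{2.2}
$$

$$
\mathscr O:=\{f_s(v)\mid s\text{ a pattern},\ v\text{ a vertex of }\mathscr P_s\}\cup\{-\infty,+\infty\}.\tag{2.3}
$$

These are the polytopes (B.2) and the set of levels (B.22) of Abbas-Turki et al. (2023), who write $f_s(x)$ as $C_0(s)x-\beta_0(s)$. The next lemma is the usual decomposition into linear regions.

**Lemma 2.1** *For every pattern $s$, $G_L=f_s$ on $\mathscr P_s$. Moreover, some family $\{\mathscr P_s\}_{s\in S}$ of $d$-polytopes partitions $D_0$ up to null sets.*

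**Proof.** Let $R_s$ be the set of points of $D_0$ at which the true pre-activations have the signs $s$, with zero counted as positive. These sets partition $D_0$. Since $a(z)=a_\pm z$ when $\pm z\ge0$, the true and frozen networks agree, layer after layer, at every point of $R_s$ and at every point of $\mathscr P_s$. Hence $G_L=f_s$ on $\mathscr P_s$, and $R_s$ is $\mathscr P_s$ minus the zeros of those $g_{s,j}$ for which $s_j$ is negative. If $R_s\neq\emptyset$, none of those affine functions vanishes identically, so $\mathscr P_s\setminus R_s$ is null. Take $S:=\{s\mid V(R_s)>0\}$. □

**Theorem 2.1** *Under Assumption 2.1, let $\mathbf F(y):=\mathbb P(G_L(Z_0)\le y)$ for $y\in\mathbb R$.*

(i) *If $p<q$ are adjacent values in $\mathscr O$, then $\mathbf F(y)$ is a polynomial of degree at most $d$ for $p\le y<q$.*

(ii) *$\mathbf F$ is continuous if and only if $f_s$ is non-constant whenever $\mathscr P_s$ has dimension $d$.*

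**Proof.** By Lemma 2.1,

$$
\mathbf F(y)=\frac1{V(D_0)}\sum_{s\in S}V(\mathscr P_s\cap\{f_s\le y\}).\tag{2.4}
$$

(i) If $p$ and $q$ are finite, apply Theorem 3.1 below to each term. On the two unbounded intervals, $\mathbf F$ equals $0$ and $1$ respectively, because $f_s$ attains its extremes on $\mathscr P_s$ at vertices.

(ii) The level sets of a non-constant $f_s$ are hyperplanes, hence null. Under the stated condition, Lemma 2.1 therefore shows that $G_L(Z_0)$ has no atom. Conversely, a constant $f_s$ on a $d$-polytope $\mathscr P_s$ produces an atom. □

**Remark 2.1** *Abbas-Turki et al. (2023) state continuity without a condition. They treat each set $\{f_s=y\}$ as a hyperplane (their Definition A.1 and Equation (B.21)), which presupposes that $f_s$ is non-constant. Under that convention, Theorem 2.1 gives their full statement. The condition cannot be dropped: on $D_0=[0,1]$, the network $a(x)-a(x-\frac12)$ equals $a_+/2$ on all of $[\frac12,1]$.*

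**Remark 2.2** *The proof also covers the extensions to piecewise affine activations and histogram inputs in their Remark 2.2. Split the domain into polytopes on whose interiors the network is affine and the density is constant. Then take the levels at their vertices, and weight each volume in (2.4) by the density in place of $1/V(D_0)$.*

## 3 Volumes of polytopes

This section computes the cut volume of a simplex with two vertex values, and then reduces every polytope to that case. For $m\in\{0,\dots,d+1\}$, let

$$
B_m(t):=\sum_{i=m}^{d}\binom di t^i(1-t)^{d-i}\tag{3.1}
$$

be the probability of at least $m$ successes in $d$ independent trials with success probability $t$. It is a polynomial of degree at most $d$, with $B_0=1$ and $B_{d+1}=0$. Throughout the section, $f:\mathbb R^d\to\mathbb R$ is affine, $p\le y<q$ are real numbers, and

$$
t:=\frac{y-p}{q-p}\in[0,1).
$$

**Lemma 3.1** *If $f$ equals $q$ at $m$ vertices of a $d$-simplex $\Delta$ and equals $p$ at the others, then $V(\Delta\cap\{f\le y\})=V(\Delta)B_m(t)$.*

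**Proof.** List the vertices as $v_0,\dots,v_d$, starting with the $m$ vertices where $f=q$. Sort $d$ independent uniform variables on $[0,1]$ as $U_{(1)}\le\dots\le U_{(d)}$, and put $U_{(0)}:=0$ and $U_{(d+1)}:=1$. By symmetry, the sorted vector is uniform on $\{0\le u_1\le\dots\le u_d\le1\}$. The point

$$
X:=\sum_{i=0}^d\left(U_{(i+1)}-U_{(i)}\right)v_i
$$

is its image under an affine bijection onto $\Delta$, so $X$ is uniform on $\Delta$. The first $m$ weights add up to $U_{(m)}$, whence

$$
f(X)=p+(q-p)\,U_{(m)}.
$$

Thus $f(X)\le y$ exactly when at least $m$ of the $d$ variables are at most $t$. □

**Theorem 3.1** *Let $\mathcal P\subset\mathbb R^d$ be a polytope with no vertex $v$ such that $p<f(v)<q$. Then $V(\mathcal P\cap\{f\le y\})$ is a polynomial of degree at most $d$ in $y\in[p,q)$.*

**Proof.** Let $\mathcal Q:=\mathcal P\cap\{p\le f\le q\}$. A vertex $v$ of $\mathcal Q$ with $p<f(v)<q$ would be a vertex of $\mathcal P$, since the two polytopes coincide near $v$. Hence $f$ equals $p$ or $q$ at every vertex of $\mathcal Q$.

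Divide $\mathcal Q$ into $d$-simplices $\Delta$ without new vertices (Property A.1), taking none if $V(\mathcal Q)=0$. Let $m(\Delta)$ count the vertices of $\Delta$ where $f=q$. By Lemma 3.1,

$$
V(\mathcal P\cap\{f\le y\})=V(\mathcal P\cap\{f<p\})+\sum_\Delta V(\Delta)\,B_{m(\Delta)}\!\left(\frac{y-p}{q-p}\right).\tag{3.2}
$$

Neither the first term on the right nor the simplices depend on $y$. □

**Remark 3.1** *The proof also identifies the law. Suppose that the output falls strictly between two adjacent finite levels $p$ and $q$ with positive probability. Given this event, $(G_L(Z_0)-p)/(q-p)$ is distributed as a mixture of the order statistics $U_{(1)},\dots,U_{(d)}$.*

## 4 Numerical example

This section applies Equation (3.2) to the example in Section 5 of Abbas-Turki et al. (2023). There, $f(x)=\frac65-x_1-2x_2$, and $\mathcal P$ has the vertices $(0,1)$, $(\frac12,\frac12)$, $(\frac15,\frac15)$ and $(0,\frac1{10})$. Their levels are $-\frac45$, $-\frac3{10}$, $\frac35$ and $1$.

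Take $p=-\frac3{10}$ and $q=\frac35$, so that $t=(10y+3)/9$. The part of $\mathcal P$ below $p$ has area $\frac1{16}$. The quadrilateral $\mathcal Q$ has the vertices $(\frac12,\frac12)$ and $(0,\frac34)$ at level $p$, and $(\frac15,\frac15)$ and $(0,\frac3{10})$ at level $q$. The diagonal from $(\frac12,\frac12)$ to $(0,\frac3{10})$ divides it into a triangle of area $\frac9{80}$ with $m=1$ and a triangle of area $\frac9{200}$ with $m=2$. Therefore

$$
V(\mathcal P\cap\{f\le y\})=\frac1{16}+\frac9{80}(2t-t^2)+\frac9{200}t^2=-\frac1{12}y^2+\frac15y+\frac{13}{100},
$$

in agreement with their result on this interval.

## A Polytope preliminaries

A polytope is a bounded set defined by finitely many non-strict affine inequalities, and a $k$-polytope is one of dimension $k$. A vertex is a point of the polytope that is not the midpoint of a non-trivial segment contained in it. Since the segment can be shortened, this is a local property. A polytope is the convex hull of its finitely many vertices, and the vertices of a facet are vertices of the polytope (cf. Theorem 1.1 and Propositions 2.2 and 2.3 in Ziegler (1995)). The following standard fact is proved by the usual "pulling" construction.

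**Property A.1** *A $k$-polytope $\mathcal Q$ is a finite union of $k$-simplices with disjoint relative interiors, all of whose vertices are vertices of $\mathcal Q$.*

**Proof.** The case $k=0$ is trivial. For $k\ge1$, fix a vertex $v$. The ray from $v$ through any other point of $\mathcal Q$ leaves $\mathcal Q$ at a single point, which lies on a facet not containing $v$. Hence the pyramids with apex $v$ over these facets cover $\mathcal Q$. Their relative interiors are disjoint, because those of the facets are. Divide each of these facets by induction on $k$, and join the pieces to $v$. □
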